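\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\vecT}{\mathrm{vec}}
\newcommand{\dgT}{\mathrm{dg}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Op}{\mathcal{O}_{\mathbb{P}}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the Limit Theorem for\\
Testing Sparsity in Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The assumption that no vertex of a linear Bayesian network (BN) has more than
one parent can be tested through the largest eigenvalue of the normalized
inverse covariance matrix ($\Omega$). The test, due to \citet{dta-test}, rests
on their Theorem 4, which states that the sample eigenvalues of $\Omega$ are
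asymptotically normal. This paper gives a short proof of that theorem, in its
general form under finite fourth moments, without matrix derivatives or the
delta method. The proof applies the sample matrix to a single vector, chosen so
that the normalization cancels. It also shows that a transpose is missing from
the original covariance formula, which is false as printed even for two
variables. The eigenvalue bound that motivates the test is derived from one
matrix identity, and the limiting rejection probability of the test is obtained
as a corollary.
\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes the dependence among $p$ variables by a
directed acyclic graph (DAG). Learning this graph from data is much easier when
each vertex has at most one parent, so it is useful to be able to check that
condition first. \citet{dta-spectral} showed that in a linear BN the condition
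forces the largest eigenvalue of the normalized inverse covariance matrix
$\Omega$ to be at most 2. \citet{dta-test}, referred to below as DTA, turned
this bound into a hypothesis test by finding the limiting distribution of the
sample eigenvalues. That result is their Theorem 4 for normal data and their
Proposition 3 for data with finite fourth moments.

Their proof begins with a limit law for the sample covariance matrix and applies
the delta method three times: to matrix inversion, to normalization by the
diagonal, and to the eigenvalue map. The last two derivatives are imported from
\citet{neudecker} and \citet{kollo}. One could merge the first two stages by
using the linear representation of sample partial correlations in
\citet[Theorem 12]{krw}. This is the shortest alternative we know of, but it
still requires both an expansion of the normalization and the theorem that a
simple eigenvalue is differentiable (see \citet{greenbaum} for proofs of the
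latter).

The proof in this paper needs neither. We multiply a population eigenvector by
the \emph{sample} normalizing factors. At the resulting vector the quadratic
form of the sample matrix is exactly linear in the sample inverse covariance
matrix, and three scalar sums then locate the sample eigenvalue. The argument
gives an explicit linear approximation with an error of order $1/n$, and only
the eigenvalue being estimated has to be simple.

The statement of the theorem needs one repair. A factor in the covariance
formula of DTA must be transposed, and without this change the theorem is false.
We prove the corrected statement under the original hypotheses.

Section 2 fixes notation and lists the facts that we assume. Section 3 states
the results and relates them to earlier work. Section 4 shows by example that
the transpose is necessary, and Section 5 is a brief discussion. Appendix A
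contains the complete proofs, with the central argument in Section A.2.

\section{Background}

This section collects the definitions and standard facts used later. The
notation follows DTA.

\subsection{Linear Bayesian Networks}

\begin{dfn}
Let $G$ be a DAG on the vertices $1,\dots,p$ with weighted adjacency matrix $A$,
so that $A_{ij}\neq0$ exactly when $i$ is a parent of $j$. The matrix $A$ is
nilpotent and has zero diagonal. A random vector $X$ is a \textit{linear BN} on
$G$ if
\[
X=A^TX+\epsilon,
\]
where the entries of $\epsilon$ are independent with mean zero and finite,
positive variances. We write $\Sigma_\epsilon=\Cov(\epsilon)$. The
\textit{moral graph} $G_M$ is the undirected graph that joins two vertices when
one is a parent of the other or when they have a common child.
\end{dfn}

\begin{dfn}
Let $X$ be any $p\times1$ random vector with mean $\mu$ and non-singular
covariance matrix $\Sigma$. Writing $\dgT M$ for the diagonal part of a matrix
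$M$, set
\[
P=\Sigma^{-1},\qquad P_d=\dgT P,\qquad \Omega=P_d^{-1/2}PP_d^{-1/2}.
\]
We call $\Omega$ the \textit{normalized inverse covariance matrix}. Its
eigenvalues are $\lambda_1\geq\dots\geq\lambda_p$, with orthonormal eigenvectors
$\omega_1,\dots,\omega_p$, and $\lambda=(\lambda_1,\dots,\lambda_p)^T$. For
independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, set
\[
\hat\Sigma=\frac1n\sum_{m=1}^n(X^{(m)}-\bar X)(X^{(m)}-\bar X)^T.
\]
A bar denotes an average over the sample, and a hat denotes a quantity computed
from $\hat\Sigma$ in place of $\Sigma$.
\end{dfn}

All limits are taken as $n\to\infty$ with the law of $X$ fixed. The matrix
$\hat\Sigma$ is then non-singular with probability tending to one, and we work
on that event. A random scalar, vector or matrix is $\Op(a_n)$ if its norm
divided by $a_n$ is bounded in probability.

\subsection{Some Matrix Algebra}

Besides the law of large numbers, the central limit theorem and Slutsky's
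theorem, the central argument uses two facts about real symmetric matrices: they
have orthonormal bases of eigenvectors, and their ordered eigenvalues are
continuous functions of their entries.

The remaining notation serves only to put the answer in the form used by DTA.

\begin{dfn}
The operator $\vecT$ stacks the columns of a matrix and $\otimes$ is the
Kronecker product, so that $\vecT(LMN)=(N^T\otimes L)\vecT(M)$ and
$\vecT(zz^T)=z\otimes z$. The \textit{commutation matrix} $K$ and the
\textit{diagonalization matrix} $D$ are the symmetric $p^2\times p^2$ matrices
for which
\[
K\vecT(M)=\vecT(M^T),\qquad D\vecT(M)=\vecT(\dgT M).
\]
\end{dfn}

For normal data we also use the fourth-moment formula of \citet{isserlis}: if
$Z\sim N(0,\Sigma)$, then
\begin{equation}\label{eq:isserlis}
\Cov(Z_aZ_b,Z_cZ_d)=\Sigma_{ac}\Sigma_{bd}+\Sigma_{ad}\Sigma_{bc}.
\end{equation}

\section{Main Results}

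Section 3.1 gives the bound on which the test is based, Section 3.2 gives the
limit theorem, and Section 3.3 applies both to the test.

\subsection{The Eigenvalue Bound}

DTA test $H_0:\lambda_1\leq2$ against $H_A:\lambda_1>2$. The following result
connects these hypotheses to the graph. Its proof is in Section A.1.

\begin{thm}\label{thm:bound}
If $X$ is a linear BN whose moral graph is a tree or forest, then $\lambda_1<2$.
\end{thm}

The inequality $\lambda_1\leq2$ is Theorem 2 of \citet{dta-spectral}, where it
is derived from a bound on hypergraph Laplacians, and it is quoted as Theorem 1
in DTA. Strictness can also be deduced from Theorem 3(a) of
\citet{dta-spectral}, which uses a bipartition of $G_M$ to show that the
spectrum is symmetric about 1. Our proof factors $2P_d-P$ directly, in analogy
with the familiar factorization of the signless Laplacian of a graph.

\subsection{Inference on the Eigenvalues of $\Omega$}

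The limit is easiest to describe through the vector
\[
Y=P_d^{-1/2}P(X-\mu),\qquad\text{for which}\qquad \E[YY^T]=\Omega.
\]
Its entries are the standardized residuals from the linear regression of each
variable on all the others, the anti-images of \citet{guttman}. For
$i=1,\dots,p$ define
\[
B_i=\lambda_i\,\dgT(\omega_i\omega_i^T)-\omega_i\omega_i^T,
\qquad \psi_i=Y^TB_iY,
\]
and let $\psi=(\psi_1,\dots,\psi_p)^T$. Also let $R$ be the $p^2\times p$ matrix
with columns $\omega_i\otimes\omega_i$, and set
\begin{align*}
V&=\E\big[(X-\mu)(X-\mu)^T\otimes(X-\mu)(X-\mu)^T\big]
   -\vecT(\Sigma)\vecT(\Sigma)^T,\\
H&=(P_d^{-1/2}\otimes P_d^{-1/2})
   -\tfrac12(I_{p^2}+K)(I_p\otimes\Omega P_d^{-1})D,\\
U&=(\Sigma\otimes\Sigma)^{-1}H^T.
\end{align*}

\begin{thm}\label{thm:main}
Let $X$ have finite fourth moments and a non-singular covariance matrix.
\begin{enumerate}
\item[(a)] If $\lambda_i$ is a simple eigenvalue of $\Omega$, then
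$\E[\psi_i]=0$ and
\[
\hat\lambda_i-\lambda_i=\bar\psi_i+\Op(n^{-1}).
\]
\item[(b)] If $\lambda_1>\dots>\lambda_p$, then
\[
\sqrt n(\hat\lambda-\lambda)\xrightarrow{D}N(0,\Gamma),
\qquad \Gamma=\Cov(\psi)=R^TU^TVUR.
\]
\item[(c)] If $X$ is normal, then $V=(I_{p^2}+K)(\Sigma\otimes\Sigma)$, and
$\Gamma=\Cov(\psi)$ has entries
\[
\Gamma_{ij}=2\,\tr(B_i\Omega B_j\Omega).
\]
\end{enumerate}
\end{thm}

Part (b) is Proposition 3 of DTA, and parts (b) and (c) together give their
Theorem 4, except that DTA have $H$ in place of $H^T$ in the definition of $U$.
Distinctness of the eigenvalues is their assumption as well (see their
Definition 6 and Proposition 3). The proof is in Sections A.2 and A.3.

The proof draws on a classical idea: the Rayleigh quotient at an approximate
eigenvector is accurate to second order \citep{temple,kato}. We verify the
instance we need directly. The form of the answer is also familiar from
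correlation matrices. Up to sign, $\psi_i$ is the influence function of the
$i$th eigenvalue of the correlation matrix of $Y$ (see \citet{croux}), and part
(c) is the covariance formula of \citet{konishi} with $\Omega$ in the role of
the correlation matrix. Neither of these results is used in the proof.

\subsection{The Hypothesis Test}

DTA adjust $\hat\lambda_1$ by a shrinkage weight and a bias correction before
testing. With $\hat V=(I_{p^2}+K)(\hat\Sigma\otimes\hat\Sigma)$ and
$\hat C=\hat U^T\hat V\hat U/(n-p)$, these are
\[
\hat\rho=\frac{\tr(\hat C)}{\tr(\hat C)+\sum_j\hat\lambda_j^2-p},
\qquad
\hat c=\sum_{j=2}^p
\frac{(\hat\omega_j\otimes\hat\omega_1)^T\hat C(\hat\omega_j\otimes\hat\omega_1)}
{\hat\lambda_1-\hat\lambda_j}.
\]
The adjusted estimator and its estimated variance are
\[
\hat\lambda_1^{c*}=(1-\hat\rho)(\hat\lambda_1-\hat c)+\hat\rho,
\qquad
\hat\sigma^2=(1-\hat\rho)^2[\hat R^T\hat C\hat R]_{11}.
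\]
The test at level $\alpha\in(0,1)$ rejects $H_0$ when
$t=(\hat\lambda_1^{c*}-2)/\hat\sigma$ is defined and exceeds the $1-\alpha$
quantile of the $t_{n-p}$ distribution. We use the corrected $U$ here. The
following consequence is proved in Section A.4, without conditioning on
$\hat\rho$ or $\hat c$.

\begin{cor}\label{cor:test}
Let $p\geq2$.
\begin{enumerate}
\item[(a)] If $X$ is normal with non-singular $\Sigma$ and
$\lambda_1>\lambda_2$, then
$(\hat\lambda_1^{c*}-\lambda_1)/\hat\sigma\xrightarrow{D}N(0,1)$. The rejection
probability tends to $0$, $\alpha$ or $1$ according as $\lambda_1<2$,
$\lambda_1=2$ or $\lambda_1>2$.
\item[(b)] If $X$ is any linear BN whose moral graph is a tree or forest, and
$\alpha\leq1/2$, then the rejection probability tends to $0$.
\end{enumerate}
\end{cor}

\section{A Two-Variable Example}

The need for the transpose can be checked independently of Theorem
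\ref{thm:main}. Let $X$ be normal with
\[
P=\Omega=\begin{bmatrix}1&r\\ r&1\end{bmatrix},\qquad 0<r<1,
\]
so that $\lambda_1=1+r$ and $\omega_1=(1,1)^T/\sqrt2$. The two variables have
correlation $-r$, and $\hat\lambda_1$ is one plus the absolute value of their
sample correlation. By the classical limit law for a normal sample correlation,
$\sqrt n(\hat\lambda_1-\lambda_1)$ is asymptotically normal with variance
$(1-r^2)^2$. Theorem \ref{thm:main}(c) agrees, because
\[
B_1=\frac12\begin{bmatrix}r&-1\\-1&r\end{bmatrix},\qquad
B_1\Omega=-\frac{1-r^2}{2}\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]

Now use $H$ in place of $H^T$. We have $H(\omega_1\otimes\omega_1)=\vecT(M)$,
where
\[
M=\omega_1\omega_1^T-\frac12\Omega
 =\frac{1-r}{2}\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
so the printed formula gives the variance
$2\,\tr(M\Omega M\Omega)=(1-r)^2(1+r^2)$. This is too small for every
$r\in(0,1)$. At $r=1/2$ it equals $5/16$, while the true value is $9/16$.

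The cause is a clash of conventions. The derivative $H$ in Lemma 3 of DTA has
its rows indexed by the output coordinates, but the delta method in their
Proposition 2 is applied as though the rows were indexed by the inputs.

The same example shows that some condition on the eigenvalues is necessary. At
$r=0$ they are tied, and the limit of $\sqrt n(\hat\lambda_1-1)$ is the absolute
value of a standard normal variable.

\section{Discussion and Future Work}

The sample eigenvalues of $\Omega$ can be analyzed without first finding the
distribution of $\hat\Omega$. Besides shortening the proof, this gives a
variance formula involving only $p\times p$ matrices. Theorems 2 and 3 of DTA,
which motivate the particular choices of $\hat\rho$ and $\hat c$, are neither
used nor reproved here. When $\lambda_1$ is simple, both adjustments are too
small to affect the limit.

Our results concern a fixed distribution in a fixed dimension. Corollary
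\ref{cor:test}(b) needs only second moments and allows tied eigenvalues, but it
makes no claim of uniformity, and a forest with strong edges can have
$\lambda_1$ arbitrarily close to 2. Guarantees that hold uniformly over forests,
or for $p$ comparable to $n$, would require further work.

\appendix
\section{Proofs}

\subsection{The Eigenvalue Bound}

\noindent\textbf{Proof of Theorem \ref{thm:bound}:}

\noindent A vertex with two parents would create a triangle in $G_M$. Hence each
column of $A$ has at most one non-zero entry, and $A\Sigma_\epsilon^{-1}A^T$ is
diagonal. In the product $P=(I-A)\Sigma_\epsilon^{-1}(I-A)^T$ the two cross
terms have zero diagonal, so
$P_d=\Sigma_\epsilon^{-1}+A\Sigma_\epsilon^{-1}A^T$. Therefore
\[
2P_d-P=(I+A)\Sigma_\epsilon^{-1}(I+A)^T.
\]
Since $A$ is nilpotent, $I+A$ is invertible and the right side is positive
definite. Multiplying on both sides by $P_d^{-1/2}$ shows that $2I-\Omega$ is
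positive definite. $\blacksquare$

\subsection{The Linear Approximation}

\noindent\textbf{Proof of Theorem \ref{thm:main}(a):}

\noindent Replacing $X$ by $P_d^{1/2}(X-\mu)$ changes none of $\Omega$,
$\hat\Omega$ and $Y$. We may therefore assume that $\mu=0$, $P_d=I$, $P=\Omega$
and $Y=\Omega X$. Observe that
$\E[\psi_i]=\tr(B_i\Omega)=\lambda_i-\lambda_i=0$.

By the central limit theorem, $\bar\psi_i$, $\bar Y$ and $\hat\Sigma-\Sigma$ are
$\Op(n^{-1/2})$. As $\hat P\to\Omega$ in probability, the identity
$\hat P-\Omega=\hat P(\Sigma-\hat\Sigma)\Omega$ shows that
$\hat P-\Omega=\Op(n^{-1/2})$. Replacing $\hat P$ by $\Omega$ on the right side
of this identity then gives
\begin{equation}\label{eq:inverse}
\hat P=2\Omega-\Omega\hat\Sigma\Omega+\Op(n^{-1})
      =2\Omega-\overline{YY^T}+\Op(n^{-1}).
\end{equation}

Now take the vector $x=\hat P_d^{1/2}\omega_i$, which satisfies
\[
(\hat\Omega-\lambda_iI)x=\hat P_d^{-1/2}(\hat P-\lambda_i\hat P_d)\omega_i.
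\]
The right side is $\Op(n^{-1/2})$, because $(\Omega-\lambda_iI)\omega_i=0$. Put
$w_j=(\hat\omega_j^Tx)^2$. Writing $x^T(\hat\Omega-\lambda_iI)^kx$ in the
eigenbasis of $\hat\Omega$ for $k=0,1,2$, we obtain
\begin{align}
\sum_jw_j&=\omega_i^T\hat P_d\,\omega_i=1+\Op(n^{-1/2}),\label{eq:m0}\\
\sum_jw_j(\hat\lambda_j-\lambda_i)
 &=\omega_i^T(\hat P-\lambda_i\hat P_d)\omega_i
  =-\tr(B_i\hat P)=\bar\psi_i+\Op(n^{-1}),\label{eq:m1}\\
\sum_jw_j(\hat\lambda_j-\lambda_i)^2
 &=\|(\hat\Omega-\lambda_iI)x\|^2=\Op(n^{-1}),\label{eq:m2}
\end{align}
where the last step of \eqref{eq:m1} uses \eqref{eq:inverse} and
$\tr(B_i\Omega)=0$.

For $j\neq i$, continuity gives $\hat\lambda_j\to\lambda_j\neq\lambda_i$ in
probability, so \eqref{eq:m2} forces $w_j=\Op(n^{-1})$. Then \eqref{eq:m0} gives
$w_i=1+\Op(n^{-1/2})$, and \eqref{eq:m1} becomes
\[
w_i(\hat\lambda_i-\lambda_i)=\bar\psi_i+\Op(n^{-1}).
\]
Since $\bar\psi_i=\Op(n^{-1/2})$, dividing by $w_i$ proves the claim.
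$\blacksquare$

\subsection{The Covariance Matrix}

\noindent\textbf{Proof of Theorem \ref{thm:main}(b) and (c):}

\noindent The vector $\psi$ has finite second moments, so part (a) and the
central limit theorem give
$\sqrt n(\hat\lambda-\lambda)\xrightarrow{D}N(0,\Cov(\psi))$. It remains to
write $\Cov(\psi)$ in Kronecker form, a step that places no condition on the
eigenvalues. Since $\omega_i\omega_i^T$ is symmetric and
$\Omega\omega_i=\lambda_i\omega_i$,
\[
H^T(\omega_i\otimes\omega_i)
=\vecT\Big(P_d^{-1/2}\omega_i\omega_i^TP_d^{-1/2}
   -\dgT(P_d^{-1}\Omega\,\omega_i\omega_i^T)\Big)
=-\vecT\big(P_d^{-1/2}B_iP_d^{-1/2}\big).
\]
Thus the $i$th column of $UR$ is $-\vecT(L^TB_iL)$, where $L=P_d^{-1/2}P$. With
$Z=X-\mu$ we have $Y=LZ$, and hence $\psi=-(UR)^T(Z\otimes Z)$. As
$V=\Cov(Z\otimes Z)$, this proves (b).

For normal $X$, formula \eqref{eq:isserlis} is the equation
$V=(I_{p^2}+K)(\Sigma\otimes\Sigma)$ written entry by entry. It follows that
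$\vecT(M)^TV\vecT(N)=2\,\tr(M\Sigma N\Sigma)$ for symmetric $M$ and $N$. Taking
$M=L^TB_iL$ and $N=L^TB_jL$, and using $L\Sigma L^T=\Omega$, proves (c).
$\blacksquare$

\subsection{The Rejection Probability}

\noindent\textbf{Proof of Corollary \ref{cor:test}:}

\noindent Because $\tr(\hat\Omega)=p$, we have $\hat\lambda_1\geq1$ and
$\sum_j\hat\lambda_j^2-p=\sum_j(\hat\lambda_j-1)^2$.

(a) From $\lambda_1>\lambda_2$ and $\tr(\Omega)=p$ we get $\lambda_1>1$. The
denominators in $\hat\rho$ and $\hat c$ therefore have positive limits, while
$\hat C=\Op(n^{-1})$. So $\hat\rho$ and $\hat c$ are $\Op(n^{-1})$, and Theorem
\ref{thm:main}(a) gives
\[
\sqrt n(\hat\lambda_1^{c*}-\lambda_1)\xrightarrow{D}N(0,\Gamma_{11}).
\]
The variance $\Gamma_{11}=2\,\tr[(\Omega^{1/2}B_1\Omega^{1/2})^2]$ is positive,
since $B_1$ is symmetric and $\tr(B_1)=\lambda_1-1\neq0$.

The algebra of Section A.3, applied to $\hat\Sigma$, shows that
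\[
(n-p)\hat\sigma^2=2(1-\hat\rho)^2\,\tr(\hat B_1\hat\Omega\hat B_1\hat\Omega).
\]
In Section A.2 with $i=1$ we had $w_1\to1$ and $x\to\omega_1$ in probability, so
$\hat\omega_1\hat\omega_1^T\to\omega_1\omega_1^T$. Hence $\hat B_1\to B_1$ and
$n\hat\sigma^2\to\Gamma_{11}$ in probability, and Slutsky's theorem gives the
standard normal limit. The rejection probabilities follow by writing
\[
t=\frac{\hat\lambda_1^{c*}-\lambda_1}{\hat\sigma}
  +\frac{\lambda_1-2}{\hat\sigma},
\]
since $\hat\sigma\to0$ in probability and the quantiles of $t_{n-p}$ converge to
those of $N(0,1)$.

(b) The matrix $\hat C$ is positive semidefinite, so $0\leq\hat\rho\leq1$ and
$\hat c\geq0$ whenever $t$ is defined. Thus
$\hat\lambda_1^{c*}\leq\hat\lambda_1$. For $\alpha\leq1/2$ the critical value is
non-negative, so rejection requires $\hat\lambda_1>2$. But
$\hat\lambda_1\to\lambda_1$ in probability by the law of large numbers, and
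$\lambda_1<2$ by Theorem \ref{thm:bound}. $\blacksquare$

\end{document}
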